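# Number of fixed points of Hopfield model with band connection matrix

Claude

*Autonomous unpublished manuscript*

We estimate the number of fixed points of a Hopfield network of $n$ spins whose connection matrix has several nonzero diagonals with arbitrary real elements. For a chain with nearest-neighbor interaction this number is a known power of two. We extend this result to all matrices with a series-parallel graph: there are at most $2^\nu$ fixed points, where $\nu$ is the largest number of disjoint feedback cycles. The bound is attained for every such graph. In particular, for a chain with first- and second-neighbor interaction the maximum is exactly $2^{\lfloor n/2\rfloor}$. When third neighbors also interact, the sharp bound is $6^{n/4}$. For matrices with $d$ nonzero elements per row on average we obtain the optimal exponent $1-\frac{\log_2 d}{2d}+O(1/d)$. This closes the gap between the upper and lower bounds of Hastings.

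## 1. Introduction

Let $\mathbf A_k$ denote a real symmetric $n\times n$ matrix whose nonzero elements lie on the $k$-th super- and sub-diagonals. A chain of spins $s_i=\pm1$ with interaction range $k$ has the band connection matrix

$$\mathbf A=\mathbf A_1+\mathbf A_2+\dots+\mathbf A_k. \tag{1}$$

For any symmetric matrix $\mathbf A$ with zero diagonal, a configuration $\mathbf s$ is a *fixed point* if

$$h_is_i>0,\qquad h_i=\sum_j a_{ij}s_j,\qquad i=1,\dots,n. \tag{2}$$

The fixed points are the strict local maxima of the functional $F(\mathbf s)=(\mathbf{As},\mathbf s)$. We denote their number by $N$, counting $\mathbf s$ and $-\mathbf s$ separately. Where we say that *thresholds are allowed*, an arbitrary constant $b_i$ may be added to each local field $h_i$. All logarithms are binary.

Litinskii [1] described the fixed points for $\mathbf A=\mathbf A_1$. If the moduli $|a_{i,i+1}|$ are nonzero, neighboring moduli differ, and their sequence has $p$ inner minima, then $N=2^{p+1}$. For random chains, the count in terms of weak bonds goes back to [2, 3]. The matrix $\mathbf A_1+\mathbf A_2$ is left as an open problem in [1].

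Three general upper bounds are relevant here.

- The feedback bound of Aracena [4] and Riis [5] is $N\le2^\tau$, where $\tau$ is the least number of spins meeting all cycles of dependence. For the class (1) it gives $2^{kn/(k+1)}$. For monotone networks it was refined in [6] with the aid of the number of disjoint cycles.
- Spink [7] proved that a quadratic function of $m$ binary variables has at most $\binom m{\lfloor m/2\rfloor}$ strict local maxima.
- For matrices with at most $dn$ nonzero elements, Hastings [8] proved $\log N\le n\,(1-\kappa\log(\lambda d)/d)$ with constants $\lambda>0$ and $0<\kappa<1/2$. His examples correspond to $\kappa=1/2$.

In Section 2 we formulate the main theorem. It replaces $\tau$ by the number of disjoint cycles for all series-parallel networks, and it contains the count of [1] as a case of equality. In Section 3 we give sharp bounds for the matrices (1) with $k=2$ and $k=3$, and the asymptotics for large $k$. In Section 4 we treat the ring and obtain the optimal value $\kappa=1/2$ for arbitrary sparse matrices. The proofs are collected in Appendix.

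## 2. Maxima of $F$-functional for series-parallel networks

**1) Setting of problem.** In this Section we assume that $\mathbf A$ has no zero row, since otherwise $N=0$.

The graph $G(\mathbf A)$ has an edge $ij$ whenever $a_{ij}\ne0$. We call a graph *series-parallel* if it does not have the complete graph $K_4$ as a minor. Examples are trees, rings, two-leg ladders, all outerplanar graphs, and the graph of $\mathbf A_1+\mathbf A_2$. By $\mu(G)$ we denote the largest number of pairwise disjoint edges of $G$.

The *influence digraph* $D(\mathbf A)$ has an arc $j\to i$ if, in at least one configuration, flipping $s_j$ changes $\operatorname{sgn}h_i\in\{-1,0,1\}$. By $\nu$ we denote the largest number of vertex-disjoint directed cycles in this digraph. Two opposite arcs form a cycle.

Finally, a bond $ij$ is *strong* if

$$|a_{ij}|>\sum_{l\ne j}|a_{il}|\qquad\text{and}\qquad|a_{ij}|>\sum_{l\ne i}|a_{jl}|.$$

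Let $\delta$ be the number of strong bonds.

**2) Main theorem**

*Let the graph $G=G(\mathbf A)$ be series-parallel.*

$1^\circ$. *For arbitrary signs and values of the matrix elements,*

$$N\le2^{\nu}\le2^{\mu(G)}. \tag{3}$$

$2^\circ$. *If no local field vanishes in any configuration, then $N\ge2^\delta$.*

$3^\circ$. *For each series-parallel graph $G$ without isolated vertices, the maximum of $N$ over the matrices with graph $G$ equals $2^{\mu(G)}$.*

$4^\circ$. *More generally, consider any system of equations $s_v=f_v(\mathbf s)$ with $f_v(\mathbf s)\in\{\pm1\}$ and $f_v(-\mathbf s)=-f_v(\mathbf s)$. Draw an arc $u\to v$ when $f_v$ depends on $s_u$. Loops are allowed and count as cycles. If the underlying simple graph is series-parallel, the system has at most $2^\nu$ solutions.*

The new part is the upper bound. Statement $2^\circ$ is the familiar strong-bond argument (cf. [9]) and holds for any graph.

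**3) Special cases.** Let $\mathbf A=\mathbf A_1$ be as in Introduction. The sign of each local field is then determined by the neighbor with the larger bond. Hence both the cycles of $D(\mathbf A)$ and the strong bonds are exactly the local maxima of the sequence $|a_{i,i+1}|$, including maxima at its ends. These maxima alternate with the $p$ inner minima. So $\delta=\nu=p+1$, and the theorem gives $N=2^{p+1}$.

For $\mathbf A_1+\mathbf A_2$ the number $N$ need not be a power of two. Take $n=6$ with nonzero bonds $a_{12}=a_{56}=3$ and $a_{23}=a_{34}=a_{35}=1$. Conditions (2) become

$$s_1=s_2,\qquad s_3=s_4,\qquad s_5=s_6,\qquad s_3(s_2+s_5)\ge0.$$

Thus $N=6$, while $\delta=2$ and $\nu=3$.

The binary tree of options used in [1] nevertheless has a counterpart. Our proof constructs recursively a binary tree of depth at most $\nu$ whose leaves include all the fixed points. The superfluous leaves are discarded by checking (2).

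The hypotheses cannot be omitted. Four spins with all $a_{ij}=-1$ have $6>2^2$ fixed points. Three spins with all $a_{ij}=-1$ and thresholds $b_i=-1$ have $3>2^1$ fixed points.

## 3. Sums of two, three, … quasi-diagonals

Take a block of an even number $m$ of spins with $a_{ij}=-1$ for all $i\ne j$. In this block $h_is_i=1-s_i\sum_js_j$, so the fixed points are the configurations with zero sum. For $n/m$ independent blocks, as in [8], we have

$$N=\binom m{m/2}^{n/m},\qquad\frac{\log N}n=1-\frac{\log m+O(1)}{2m}. \tag{4}$$

This matrix has the form (1) with $k=m-1$.

Let $M_k(n)$ be the maximum of $N$ over all matrices (1) of size $n\ge2$, and let $\beta_k=\limsup_{n\to\infty}n^{-1}\log M_k(n)$.

**Theorem 2**

$1^\circ$. $M_1(n)=M_2(n)=2^{\lfloor n/2\rfloor}$.

$2^\circ$. *$M_3(n)\le6^{n/4}$, with equality when $n$ is divisible by $4$.*

$3^\circ$. *As $k\to\infty$,*

$$\frac{\log k-\log\log k-O(1)}{2k}\le1-\beta_k\le\frac{\log k+O(1)}{2k}.$$

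*Statements $2^\circ$ and $3^\circ$ remain true when thresholds are allowed.*

Thus the second quasi-diagonal does not increase the largest possible number of fixed points, whereas the third one does. The exact growth rates per spin for $k=2,3$ are $1.414\ldots$ and $1.565\ldots$. The feedback bound gives $1.587\ldots$ and $1.681\ldots$. Statement $3^\circ$ is a short consequence of Spink's theorem.

## 4. Periodic boundary conditions. Sparse matrices

**4.1. Ring.** Closing the chain with $k=2$ into a ring produces a graph that is not series-parallel. The growth rate $\sqrt2$ nevertheless persists.

**Corollary.** *Suppose that $n\ge6$ spins lie on a ring and interact only with first and second neighbors. Then $N\le4\cdot2^{\lfloor n/2\rfloor}$.*

**4.2. Arbitrary positions of nonzero elements.** We now restrict only the number of nonzero elements.

**Theorem 3.** *Let $\mathbf A$ be symmetric with zero diagonal. Thresholds are allowed in $1^\circ$ and $2^\circ$.*

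$1^\circ$. *If each row has at most $d\ge1$ nonzero elements, then*

$$N\le2^n\left(\frac{256}d\right)^{n/(2d)}. \tag{5}$$

$2^\circ$. *There is an absolute constant $C$ such that, if $\mathbf A$ has at most $dn$ nonzero elements in all, where $d\ge1$, then*

$$N\le2^{\,n\left(1-\frac{\log d}{2d}+\frac Cd\right)}. \tag{6}$$

$3^\circ$. *If the thresholds are zero and each row has at most three nonzero elements, then $N\le6^{n/4}$.*

By (4), statement $3^\circ$ is sharp, and (5) and (6) are optimal up to the values of the constants $256$ and $C$.

As in [8], the proof uses spins whose values are forced by a random part of the configuration. We combine this idea with an entropy estimate and average over the size of that part. The averaging keeps the error down to $O(1/d)$.

## 5. Conclusions

The formula $N=2^{p+1}$ for a chain is a case of equality in the bound $N\le2^\nu$, which holds for all series-parallel networks. We have found the largest growth rate of $N$ exactly for interaction range $k\le3$, and asymptotically for wide bands and for sparse matrices.

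We have not determined $\beta_k$ for any $k\ge4$. A natural question is whether the blocks (4) with $m=k+1$ are optimal for every odd $k$, as they are for $k=1$ and $k=3$.

## Appendix

### Proof of Main theorem

**1) Reduction to $4^\circ$.** For each $i$ choose an arc $j\to i$ of $D(\mathbf A)$. Such an arc exists because row $i$ is nonzero. Put $f_i=\operatorname{sgn}h_i$ when $h_i\ne0$, and $f_i=s_j$ otherwise.

These functions are odd, their digraph is contained in $D(\mathbf A)$, and every fixed point solves $s_i=f_i(\mathbf s)$. Each cycle of $D(\mathbf A)$ contains an edge of $G$, so $\nu\le\mu(G)$. Thus $4^\circ$ implies $1^\circ$.

**2) Tools.** We prove $4^\circ$ by induction on the number $n$ of spins. Let $D$ be the digraph of the system and $N$ the number of solutions. For any vertex $c$ and any cycle $Z$,

$$\nu(D)\le1+\nu(D-c),\qquad\nu(D)\ge1+\nu(D-Z), \tag{A1}$$

where subtraction means deleting vertices. We also use the fact that an odd function of at most two spins equals one of them up to sign.

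To *tie* $x$ to $u$ with the sign $\varepsilon$ means to delete the equation of $x$ and substitute $s_x=\varepsilon s_u$ in the other equations. The new system is odd. The solutions of the old system with $s_x=\varepsilon s_u$ map injectively to its solutions. Any new arc has the form $u\to w$, where $x\to w$ was an arc.

An odd function is not constant, so every vertex has an incoming arc and $\nu\ge1$. This settles $n=1$. For $n=2$, either both vertices have loops and $\nu=2$, or one spin determines the other and $N\le2$. From now on $n\ge3$.

**3) Free spins.** For every vertex $v$ with a loop, replace $f_v$ by $s_v$. This loses no solutions and adds no arcs, so it suffices to treat the modified system. We call these vertices *free* and the others *bound*. The loop is the only arc entering a free vertex.

Add edges to the underlying graph until it becomes an edge-maximal graph $T$ without a $K_4$ minor. Such a graph is built from a triangle $v_1v_2v_3$ by successively adding $v_4,\dots,v_n$, each joined to both ends of an existing edge [10, Proposition 7.3.1].

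Suppose that two free vertices $r,r'$ are adjacent in $T$. Tie $r$ to $r'$ with each of the two signs. Each resulting digraph $D'$ has its underlying graph inside the contraction $T/rr'$, so this graph is series-parallel. Also $D'-r'\subseteq D-r-r'$. By (A1),

$$\nu(D')\le1+\nu(D-r-r')\le\nu(D)-1,$$

and induction gives $N\le2\cdot2^{\nu(D)-1}$. Hence we may assume that no two free vertices are adjacent in $T$.

**4) The last bound spin.** Number the first triangle so that $v_3$ is bound. Let $x$ be the last bound vertex in the order $v_1,\dots,v_n$. Let $y,z$ be its two earlier neighbors in $T$, which are adjacent to each other. Let $R$ be the set of its later neighbors. All of them are free.

A vertex $r\in R$ has no later neighbor, since that neighbor would also be free. Its earlier neighbors are $x$ and a bound neighbor of $x$, which must be $y$ or $z$. Therefore $R=R_y\cup R_z$, where the vertices of $R_y$ are adjacent in $T$ exactly to $x,y$, and those of $R_z$ exactly to $x,z$. By (A1),

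$$\nu(D-R)\le\nu(D)-|R|. \tag{A2}$$

The function $f_x$ depends only on spins in $\{y,z\}\cup R$. Arcs leaving $x$ can end only at $y$ or $z$.

**5) Elimination of $x$.** Up to interchanging $y$ and $z$, one of three cases occurs.

*Case (a): no arc leaves $x$.* Delete $x$. Its value is determined by the other spins, so $N$ is unchanged and induction applies.

*Case (b): the arc $z\to x$ is absent.* First suppose that $R\ne\emptyset$. Choose $r_0\in R$ and tie the other vertices of $R$ to it, with all $2^{|R|-1}$ choices of signs. In each resulting system $f_x$ is an odd function of $s_y,s_{r_0}$, so it equals $\pm s_y$ or $\pm s_{r_0}$. Tie $x$ accordingly, and call the final digraph $D'$. Its underlying graph lies in a copy of $T-R$ in which $r_0$ takes the place of $x$.

Consider an arc of $D'-r_0$ that is not an arc of $D-R-x$. It can appear only if $x$ was tied to $y$. It then has the form $y\to w$, where $y\to x$ and $x\to w$ are arcs of $D$ (possibly $w=y$). A family of disjoint cycles uses at most one arc leaving $y$, and we can replace such a new arc by $y\to x\to w$. Hence $\nu(D'-r_0)\le\nu(D-R)$.

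By (A1) and (A2), $\nu(D')\le\nu(D)-|R|+1$. Summing the inductive bounds over the $2^{|R|-1}$ systems gives $N\le2^{\nu(D)}$.

If $R=\emptyset$, then $f_x=\pm s_y$. We tie $x$ to $y$, and the same replacement of arcs gives $\nu(D')\le\nu(D)$ for the single resulting system.

*Case (c): the arcs $y\to x$, $z\to x$ and $x\to y$ are present.* Now we tie the free spins crosswise: each vertex of $R_y$ to $z$, and each vertex of $R_z$ to $y$. There are $2^{|R|}$ choices of signs. These ties create no loops, because $f_z$ does not depend on $R_y$ and $f_y$ does not depend on $R_z$.

In each resulting system $f_x=\pm s_u$ for some $u\in\{y,z\}$. Tie $x$ to $u$ with this sign, and call the final digraph $D'$. Its underlying graph lies in $T-R-x$. The only possible arcs of $D'$ outside $D-R-x$ are $y\to z$, $z\to y$ and a loop at $u$. The loop can appear only if $x\to u$ is an arc of $D$.

Put $c=u$ if $x\to u$ is an arc of $D$, and $c=y$ otherwise. Then every new arc is incident to $c$, and $c\to x\to c$ is a cycle of $D$. Consequently,

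$$\nu(D')\le1+\nu(D-R-x-c)\le\nu(D-R)\le\nu(D)-|R|.$$

Summing over the $2^{|R|}$ systems proves $4^\circ$.

**6) Lower bounds.** Strong bonds are pairwise disjoint. On each of them choose one of the two pairs of values with $a_{ij}s_is_j>0$. These spins satisfy (2) whatever the other spins are.

Maximize $F$ over the other spins. Flipping $s_i$ changes $F$ by $-4h_is_i$, so they satisfy $h_is_i\ge0$. The inequalities are strict because no field vanishes. This proves $2^\circ$.

For $3^\circ$, give the weight $n$ to $\mu(G)$ disjoint edges. Give the remaining edges weights in $(0,1)$ that, together with $1$, are linearly independent over the rationals. Then no field vanishes and $\delta\ge\mu(G)$. Statements $1^\circ$ and $2^\circ$ give $N=2^{\mu(G)}$. ∎

### Proof of Corollary

We may assume that there is no zero row, and take the odd functions $f_i$ from step 1. Fix $\varepsilon=s_1s_2$, delete the equations of spins $1,2$, and introduce two free spins $L,L'$. Substitute $(s_1,s_2)=(s_L,\varepsilon s_L)$ in $f_3,f_4$. Substitute $(s_1,s_2)=(s_{L'},\varepsilon s_{L'})$ in $f_{n-1},f_n$.

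We obtain an odd system on the open chain $L,3,\dots,n,L'$ with interaction range two. Only $L$ and $L'$ have loops, so $\nu\le2+\lfloor(n-2)/2\rfloor$. The fixed points of the ring with $s_1s_2=\varepsilon$ give distinct solutions with $s_L=s_{L'}=s_1$. Apply statement $4^\circ$ and sum over $\varepsilon=\pm1$. ∎

### Proof of Theorem 2

Statement $1^\circ$ follows from Main theorem. The lower bounds for $M_3$ and $\beta_k$ follow from (4), with $m=4$ and with the even $m\in\{k,k+1\}$, respectively. It remains to prove the upper bounds.

**1) Inductive claims for $k=3$.** Consider all systems $s_i=f_i(\mathbf s)$ in which $f_i$ depends only on the $s_j$ with $0<|i-j|\le3$, and is nondecreasing or nonincreasing in each of them. This class covers our networks with thresholds: take $f_i=+1$ exactly when $h_i>0$. Put

$$\gamma=6^{1/4}=1.5650\ldots,\qquad\theta=\tfrac12(3-\gamma^{-1}-\gamma^{-2})=0.9764\ldots$$

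We prove two claims together by induction on $n$:

- (P) There are at most $\gamma^n$ solutions.
- (Q) If $n\ge2$ and $\pi\in\{\pm1\}^2$, at most $\theta\gamma^n$ solutions have $(s_1,s_2)\ne\pi$.

The case $n=0$ is trivial. The class is closed under reversing the signs of spins. It is also closed under prescribing the values of some spins and deleting their equations. So the induction hypothesis gives two estimates:

- At most $\gamma^{n-j}$ solutions have prescribed values of $j\ge1$ spins.
- If $n\ge6$, at most $\theta\gamma^{n-4}$ solutions have prescribed $s_1,\dots,s_4$ and avoid a given value of $(s_5,s_6)$.

Both (P) and (Q) follow whenever $N\le\theta\gamma^n$.

If $f_1$ depends on no spin or on one spin, then $N/\gamma^n$ is at most $\gamma^{-1}$ or $2\gamma^{-2}$, respectively. If it depends on exactly two spins, it is a conjunction up to signs. One value of the first argument then determines $s_1$, so $N/\gamma^n\le\gamma^{-2}+2\gamma^{-3}$. All three numbers are less than $0.93<\theta$.

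Now let $f_1$ depend on all of $s_2,s_3,s_4$, and read $+1$ as "true". After sign changes, $f_1$ is one of

$$u\wedge v\wedge w,\qquad u\wedge(v\vee w),\qquad\operatorname{maj}(u,v,w),$$

where $u,v,w$ are these three spins in some order. Below we count solutions in units of $\gamma^{n-4}$. In these units $\gamma^n=6$ and $\theta\gamma^n>5.85$.

Suppose that $f_1$ has the first form, or the second form with $u$ other than $s_2$. Then three of the four values of $(s_3,s_4)$ determine $s_1$. For each of them $s_2$ is constant or a function of $s_5$, which gives at most $\max(1,2/\gamma)=2/\gamma$ units. The fourth value gives at most $2$ units. The total is at most $2+6/\gamma<5.84$.

**2) Three neighboring patterns.** There remain $f_1=s_2\wedge(s_3\vee s_4)$ and $f_1=\operatorname{maj}$. Let $W_\sigma$ be the number of solutions with $(s_2,s_3,s_4)=\sigma$, in our units. Since $\sigma$ determines $s_1$, we have $W_\sigma\le1$. We claim that

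$$W_{+++}+W_{+-+}+W_{++-}\le3-\gamma^{-1}=2.361\ldots \tag{A3}$$

All three patterns have $s_1=+1$. For $i=2,3,4$, let $g_i$ be $f_i$ with the other three of the first four spins set to $+1$. These are functions $g_2(s_5)$, $g_3(s_5,s_6)$ and $g_4(s_5,s_6,s_7)$, where arguments with index above $n$ are omitted.

The pattern $+++$ requires $g_2=g_3=g_4=+1$. The pattern $+-+$ requires $g_3=-1$, and $++-$ requires $g_4=-1$. There are four possibilities for $g_3$.

- It is constant. Then one of the first two terms in (A3) vanishes, and the sum is at most $2$.
- It depends on one spin. Then each of the first two terms is at most $\gamma^{-1}$, and the sum is less than $2.28$.
- It depends on both spins and equals $-1$ at exactly one point. Then $W_{+-+}\le\gamma^{-2}$. Also $W_{+++}+W_{++-}\le\gamma$, since these patterns share the values of $s_1,s_2,s_3$. The sum is less than $2$.
- It depends on both spins and equals $+1$ at exactly one point $\pi'$. Then $W_{+-+}\le\theta$ and $W_{+++}\le\gamma^{-2}$. If $g_4=+1$ whenever $(s_5,s_6)=\pi'$, then also $W_{++-}\le\theta$, and the sum is at most $2\theta+\gamma^{-2}=3-\gamma^{-1}$. Otherwise the pattern $+++$ is impossible or also prescribes $s_7$. The sum is then at most $2+\gamma^{-3}<2.27$.

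This proves (A3).

**3) The two remaining functions.** Let $f_1=s_2\wedge(s_3\vee s_4)$. The solutions with $s_2=-1$ have $s_1=-1$ and contribute at most $\gamma^2$ units. Adding $W_{+--}\le1$ and (A3), we obtain less than $5.82$ units.

Let $f_1=\operatorname{maj}$. The solutions with $s_1=+1$ have one of the three patterns in (A3) or the pattern $-++$, which requires $g_2=-1$. If $g_2$ is constant, one of $W_{+++},W_{-++}$ vanishes. Otherwise $W_{-++}\le\gamma^{-1}$ and we use (A3). In both cases these solutions contribute at most $3$ units. Reversing all spins gives the same bound for $s_1=-1$, which proves (P).

For (Q) we may assume by the same symmetry that $\pi$ begins with $+1$. Excluding $\pi=(+,-)$ removes the pattern $-++$. Excluding $\pi=(+,+)$ removes the other three patterns. In either case at most $6-\gamma^{-1}<6\theta$ units remain in all. This proves $2^\circ$.

**4) Wide bands.** Choose $\lfloor n/(m+k)\rfloor$ intervals of $m$ spins, separated by gaps of $k$ spins, and prescribe all spins outside the intervals. Different intervals do not interact. On each of them a fixed point is a strict local maximum of a quadratic function. By [7], there are at most $\binom m{\lfloor m/2\rfloor}\le2^m/\sqrt m$ possibilities for each interval. Hence

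$$1-\beta_k\ge\frac{\log m}{2(m+k)}.$$

Taking $m=\lceil k/\log k\rceil$ proves $3^\circ$. ∎

### Proof of Theorem 3

**1) Entropy.** Assume that $N\ge1$. Let $X$ be a uniformly random fixed point, and let $U$ be uniform on $\{\pm1\}^n$. For a set $S$ of spins put $\Delta(S)=|S|-H(X_S)$, where $H$ is the Shannon entropy. For the set of all spins this equals $\Delta=n-\log N$. Inequality (5) says that

$$\Delta\ge\frac nd\left(\tfrac12\log d-4\right), \tag{A4}$$

and we may assume $d>256$.

Let $\Gamma_v$ be the set of neighbors of $v$. Put $f_v=+1$ if $h_v>0$ and $f_v=-1$ otherwise, so that $X_v=f_v(X)$. We use two standard inequalities:

$$\Delta(S)\ge\frac1d\sum_v\Delta(S\cap\Gamma_v), \tag{A5}$$

$$\Delta(S)\ge\mathsf E\log w(X_S)-\log\mathsf E\,w(U_S)\quad\text{for every function }w>0. \tag{A6}$$

The first is a form of Shearer's inequality. To check it, expand each $\Delta(\cdot)$ by the chain rule, in one fixed order, into nonnegative terms $1-H(X_u\mid\cdots)$. Each term can only grow with more conditioning, and each $u$ belongs to at most $d$ sets $\Gamma_v$. The second is the Gibbs inequality, since $\Delta(S)$ is the relative entropy of $X_S$ with respect to $U_S$.

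**2) Decided spins.** Give the spins independent labels $t_u$, uniform on $(0,1)$ and independent of $X$ and $U$. Entropies are always computed for fixed labels. Put $S(q)=\{u:t_u>q\}$.

We say that $v$ is *decided at level $q$* in a configuration $\mathbf s$ if $f_v$ is constant on the configurations that agree with $\mathbf s$ on $S(q)$. A spin decided at some level is decided at all lower levels. We claim that

$$\mathsf P\{v\text{ is not decided at level }q\text{ in }U\}\le q\sqrt d. \tag{A7}$$

After changing the signs of its arguments, $f_v$ is nondecreasing. Let $U^\pm$ be obtained from $U_{\Gamma_v}$ by setting all coordinates outside $S(q)$ to $\pm1$. The probability in (A7) equals

$$\mathsf P\{f_v(U^+)=1\}-\mathsf P\{f_v(U^-)=1\}.$$

The coordinates of $U^\pm$ are independent with mean $\pm q$. Their laws $P_\pm$ therefore satisfy $B:=\sum\sqrt{P_+P_-}\ge(1-q^2)^{d/2}$. By the Cauchy–Schwarz inequality, the total variation distance between these laws is at most $\sqrt{1-B^2}\le q\sqrt d$. This proves (A7).

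Put $J=\lfloor\log d\rfloor-2$ and $q_j=2^{j+2}/d$ for $0\le j\le J$. Let $K_v(\mathbf s)$ be the number of these levels at which $v$ is decided in $\mathbf s$, and write $K_v=K_v(X)$. For all $j\ge0$,

$$\mathsf P\{K_v(U)\le j\}\le2^{j+2}/\sqrt d.$$

For $j\le J$ this is (A7), and for $j>J$ the right-hand side exceeds one.

**3) Spins with large labels.** Fix $i\in\{0,\dots,J\}$. For given labels, $\max(i,K_v(\mathbf s))$ depends only on the spins in $S(q_i)\cap\Gamma_v$. Indeed, it equals $i$ plus the number of levels $q_j$, $j\ge i$, at which $v$ is decided. Averaging over $U$ and the labels, we have

$$\mathsf E\,4^{-\max(i,K_v(U))}\le\sum_{j\ge i}4^{-j}\,\frac{2^{j+2}}{\sqrt d}=\frac{2^{3-i}}{\sqrt d}.$$

Apply (A6) to $S(q_i)\cap\Gamma_v$ with $w=4^{-\max(i,K_v(\cdot))}$, and average over the labels using Jensen's inequality. With (A5) and $\max(i,K_v)\le i+K_v$, this gives

$$\mathsf E\,\Delta(S(q_i))\ge\frac1d\sum_v\left(\tfrac12\log d-3-i-2\,\mathsf EK_v\right). \tag{A8}$$

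**4) Spins with small labels.** Reveal the remaining spins in decreasing order of their labels. The chain rule gives

$$\Delta-\Delta(S(q_i))=\sum_{v:\,t_v\le q_i}\bigl(1-H(X_v\mid X_{S(t_v)})\bigr).$$

Each summand is at least the probability, over $X$, that $v$ is decided at level $t_v$.

If $K_v\ge1$ and $t_v\le q_{\min(i,K_v-1)}$, then $v$ occurs in the sum and is decided at level $t_v$. Since $v\notin\Gamma_v$, the label $t_v$ is independent of $K_v$. Therefore

$$\Delta-\mathsf E\,\Delta(S(q_i))\ge\frac4d\sum_v\mathsf E\left[\mathbf 1_{\{K_v\ge1\}}\,2^{\min(i,K_v-1)}\right]. \tag{A9}$$

Add (A8) and (A9), and average over a random $i\in\{0,\dots,J\}$ with $\mathsf P\{i\ge j\}=2^{-j}$ for $j\le J$. The mean of $i$ is at most $1$. For $1\le K\le J+1$, the mean of $2^{\min(i,K-1)}$ is

$$1+\sum_{j=1}^{K-1}2^{j-1}2^{-j}=\frac{K+1}2.$$

So the contribution of (A9) compensates the terms $-2\,\mathsf EK_v$ in (A8). This proves (A4), and hence $1^\circ$.

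**5) Average number of neighbors.** For an integer $j\ge1$ put $\ell(j)=\max(1,\frac12\log j-4)$. If a set $S$ induces a subgraph with all degrees less than $j$, then

$$\Delta\ge|S|\,\ell(j)/j. \tag{A10}$$

Indeed, prescribing the spins outside $S$ only changes the thresholds in $S$, so we can apply $1^\circ$ with $d=j$ for each prescription. Also, $S$ contains at least $|S|/j$ pairwise nonadjacent spins, and their values are determined by the rest. These two observations give the two entries of the maximum.

Now repeatedly delete from $G(\mathbf A)$ a vertex of largest degree. Let $S_j$ be the remaining set at the first moment when all degrees are less than $j$. A vertex whose degree is $e$ at the moment of deletion is missing from exactly $S_1,\dots,S_e$. Hence $\sum_{j\ge1}(n-|S_j|)$ is the number of edges, which is at most $dn/2$.

Keep only the terms $j\le m=\lceil d\rceil$ and use (A10). We obtain

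$$\Delta\sum_{j=1}^m\frac j{\ell(j)}\ge mn-\frac{dn}2\ge\frac{mn}2.$$

The terms with $j<\sqrt m$ contribute at most $m$ to the sum on the left. For the other terms,

$$\frac1{\ell(j)}-\frac1{\ell(m)}=O\!\left(\frac{\log(m/j)}{\log^2m}\right).$$

Since $\sum_{j\le m}j\log(m/j)=O(m^2)$, the whole sum equals $\frac{m^2}{2\ell(m)}\bigl(1+O(1/\log m)\bigr)$. Thus $\Delta\ge\frac nd\bigl(\frac12\log d-O(1)\bigr)$ for large $d$. Increasing $C$ covers the bounded values of $d$ and proves $2^\circ$.

**6) Three neighbors.** We may assume that there is no zero row. Perturb the nonzero elements slightly so that no field vanishes. All the fixed points survive. Each $f_v$ is then either one neighboring spin up to sign, or the majority of the three *votes* $\operatorname{sgn}(a_{vu})s_u$.

Following the method of [11], reveal the spins of $X$ in a uniformly random order. By the chain rule, $\log N$ is the sum of the average conditional entropies of the spins. Each of these is at most the expected loss $-\log\rho$ of any forecast based on earlier spins, where $\rho$ is the probability assigned to the true value.

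A spin that copies one neighbor is known with probability $1/2$. Its expected loss is therefore $1/2<\frac14\log6$.

For a majority spin, the number of known votes is uniform on $\{0,1,2,3\}$. If one vote is known, assign probability $2/3$ to its value. If two known votes agree, assign probability $1$ to their value. Otherwise assign $1/2$ to each value.

When the votes are split two to one, the expected losses for $0,1,2,3$ known votes are

$$1,\qquad\log3-\tfrac23,\qquad\tfrac23,\qquad0.$$

Their mean is $\frac14\log6$. When the votes are unanimous, the losses are $1,\log\frac32,0,0$, and their mean is smaller. Hence $\log N\le\frac n4\log6$. ∎
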